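\documentclass{amsproc}
\usepackage{amsmath}
\usepackage{amsfonts}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title[Dependent order statistics]{The limits of simultaneous concentration for dependent Gaussian order statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fresen showed that all order statistics of an independent standard normal sample are, with high probability, simultaneously within $o(1)$ of predetermined values. We ask how much of this survives when the $n$ observations are standard normal and jointly Gaussian, but dependent.

We construct a sample for which, however the predetermined values are chosen, some order statistic is likely to miss by $\sqrt{\log\log n}-o(1)$. This is the worst case up to an additive $o(1)$. If all correlations are at most $\varepsilon_n\to0$ in absolute value, then each order statistic concentrates, but simultaneous concentration is guaranteed if and only if $\varepsilon_n\log\log n\to0$. Finally, the image of any $n$ points of the Euclidean unit ball under a standard Gaussian map into $\R^k$ is within expected bottleneck distance $\sqrt{\log\log n}+C\sqrt{k}$ of a deterministic configuration, and neither term can be removed.
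\end{abstract}

\maketitle

\section{Introduction}

Let $(x_i)_1^n$ be a centered Gaussian vector whose coordinates have variance $1$. We call it a \textit{normal sample}, without assuming independence. Number its order statistics from the top, $x_{(1)}\geq\dots\geq x_{(n)}$, and set $q_i=\E x_{(i)}$. Whatever the covariance, Gaussian concentration gives
\[
\PP\{|x_{(i)}-q_i|>t\}\leq2\exp(-t^2/2).
\]
This deals with one rank at a time. A union bound over all ranks gives an error of order $\sqrt{\log n}$, which is as large as the range of the entire sample.

Much more is true under independence. Fresen \cite[theorems 1 and 4]{Fr} proved that with high probability every order statistic is then within $C(\log n)^{-1/2}\log\log n$ of the corresponding normal quantile. For a general continuous strictly increasing distribution function, his condition for an error of $o(1)$ is Gnedenko's condition \cite{Gn} for concentration of the maximum and the minimum. So for such i.i.d. samples, once the two extremes concentrate, all order statistics concentrate together.

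In this paper we determine how far independence can be relaxed in the normal case. We find the worst simultaneous deviation over all covariances (see theorem 1) and the size of the correlations at which Fresen's conclusion first fails (see theorem 2). We then show that the same deviation governs $k$-dimensional projections of arbitrary point sets (see theorem 3). Normal quantiles are the wrong centers under dependence, since a common correlation $\varepsilon$ already lowers the maximum by about $\varepsilon\sqrt{\log n}$. Our lower bounds therefore allow \textit{any} deterministic centers.

Apart from \cite{Fr}, the closest work that we know concerns either a single rank or the bulk of the sample. Sharp bounds for one order statistic of an i.i.d. sample are given in \cite{BT}. Concentration of the maximum of a dependent Gaussian vector is studied in \cite{Ch}, \cite{DEZ}, \cite{KGS} and \cite{Ta}, sums of dependent order statistics in \cite{LT}, and empirical distribution functions of dependent data in \cite{BG}. For random projections, the Dvoretzky--Milman theorem (\cite{Mi}, \cite{Sc}) describes the convex hull of the image, while \cite{Su}, \cite{DF} and \cite{Me} describe its distribution in weak metrics that ignore any $o(n)$ points. Theorem 3 accounts for every point.

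\begin{theorem}
There is a sequence $\delta_n\to0$ with the following properties.

(i) Every normal sample of size $n$ satisfies
\[
\E\max_{1\leq i\leq n}|x_{(i)}-q_i|\leq\sqrt{\log\log n}+\delta_n.
\]

(ii) There is a normal sample of size $n$ such that for each $a\in\R^n$, with probability at least $1-\delta_n$,
\[
\max_{1\leq i\leq n}|x_{(i)}-a_i|\geq\sqrt{\log\log n}-\delta_n.
\]
\end{theorem}

Call a normal sample \textit{$\varepsilon$-correlated} if $|\E x_ix_j|\leq\varepsilon$ whenever $i\neq j$.

\begin{theorem}
Let $\varepsilon_n\geq0$ and $\varepsilon_n\to0$. There is a sequence $\delta_n\to0$ with the following properties.

(i) Every $\varepsilon_n$-correlated normal sample of size $n$ satisfies
\[
\max_{1\leq i\leq n}\E|x_{(i)}-q_i|\leq\delta_n,\qquad
\E\max_{1\leq i\leq n}|x_{(i)}-q_i|\leq\sqrt{\varepsilon_n\log\log n}+\delta_n.
\]

(ii) There is an $\varepsilon_n$-correlated normal sample of size $n$, made of independent equicorrelated blocks, such that for each $a\in\R^n$, with probability at least $1-\delta_n$,
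\[
\max_{1\leq i\leq n}|x_{(i)}-a_i|\geq\sqrt{\tfrac12\varepsilon_n\log\log n}-\delta_n.
\]
\end{theorem}

Hence the condition $\varepsilon_n\log\log n\to0$ is necessary and sufficient for simultaneous concentration throughout this class. Take for instance $\varepsilon_n=(\log\log n)^{-1/2}$. In the sample of part (ii) all correlations tend to zero and the order statistics, extremes included, concentrate individually at a uniform rate. Yet the largest deviation tends to infinity in probability.

For two lists $a,b$ of $n$ points in $\R^k$, the bottleneck distance is
\[
W_\infty(a,b)=\min_\pi\max_{1\leq i\leq n}|a_i-b_{\pi(i)}|,
\]
where $\pi$ ranges over permutations and $|\cdot|$ is the Euclidean norm. On the line it equals $\max_i|a_{(i)}-b_{(i)}|$.

\begin{theorem}
There are absolute constants $c,C>0$ such that the following holds for all $n\geq3$ and $k\geq1$. Let $u_1,\dots,u_n$ lie in the unit ball of some $\R^d$, let $G$ be a $k\times d$ matrix of independent standard normal entries, and let $X=(Gu_i)_1^n$. Then there is a deterministic list $X^*$ of $n$ points in $\R^k$ such that
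\begin{equation}
\E\sup_{U\in O(k)}W_\infty(UX,X^*)\leq\sqrt{\log\log n}+C\sqrt k.\label{main}
\end{equation}
Conversely, one can choose $d$ and $(u_i)_1^n$ so that every deterministic list $a$ satisfies $\E W_\infty(X,a)\geq c(\sqrt{\log\log n}+\sqrt k)$. If $k=o(\log\log n)$, then $c$ may be replaced by $1-o(1)$.
\end{theorem}

The idea behind both examples is to hide many independent normal variables in the sorted sample. Each one translates a block of observations, and the block sizes are arranged so that each block occupies a rank that can be named in advance. The upper bound in theorem 1 is the easy half. It combines Gaussian concentration with a device from \cite{Fr}, that of controlling a monotone sequence through a few of its terms. The other upper bounds also need the fact that, for any covariance, the number of observations grows quickly as one moves inward from the tail. In theorem 3 we verify Hall's matching condition using this growth, together with a rotation of a small independent component of $G$.

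We do not determine the best constant in theorem 2, where the two bounds differ by a factor of $\sqrt2$. Our examples are not stationary, and we do not know the worst case for stationary samples.

Throughout, $\ell=\log\log n$, and $c,C$ denote positive absolute constants whose values may change. In theorems 1 and 2 and their proofs, $n$ is large. We use Gaussian concentration in the following form (see \cite{BLM}): if $f$ is a $\lambda$-Lipschitz function of a standard Gaussian vector, then $\E e^{s(f-\E f)}\leq e^{s^2\lambda^2/2}$ for all $s\in\R$. Consequently $\mathrm{Var}f\leq\lambda^2$, each tail of $f-\E f$ beyond $t$ has probability at most $e^{-t^2/(2\lambda^2)}$, and any $J$ such functions satisfy
\begin{equation}
\E\max_{j\leq J}(f_j-\E f_j)\leq\lambda\sqrt{2\log J}.\label{max}
\end{equation}

\section{Block samples}

In this section all the variables $z_j$ and $\xi_{j,i}$ are independent and standard normal.

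\begin{lemma}\label{anti}
Let $K$ be large and $\delta>0$. Suppose that there are deterministic ranks $r_j$, numbers $t_j$ and coefficients $\alpha_j\geq\alpha>0$ such that with probability at least $1-\delta$,
\begin{equation}
\max_{1\leq j\leq K}|x_{(r_j)}-t_j-\alpha_jz_j|\leq\delta.\label{code}
\end{equation}
Then for each $a\in\R^n$, with probability at least $1-\delta-\exp(-c\sqrt{\log K})$,
\[
\max_i|x_{(i)}-a_i|\geq\alpha\sqrt{2\log(K/\log K)}-\delta.
\]
\end{lemma}

\begin{proof}
Set $s=\sqrt{2\log(K/\log K)}$ and $b_j=(a_{r_j}-t_j)/\alpha_j$. Among intervals of a given length, the centered one has the largest normal measure. Thus
\[
\PP\{|z_j-b_j|>s\}\geq cs^{-1}e^{-s^2/2}\geq cK^{-1}\sqrt{\log K}.
\]
These $K$ events are independent, so one of them occurs with probability at least $1-\exp(-c\sqrt{\log K})$. Now apply (\ref{code}).
\end{proof}

\begin{lemma}\label{exone}
There is a normal sample of size $n$ that satisfies the hypothesis of lemma \ref{anti} with $K=\lfloor\ell^{-3}\sqrt{\log n}\rfloor$, $\alpha_j=1$ and $\delta=o(1)$.
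\end{lemma}

\begin{proof}
Define
\[
s_j=j^2\ell^4/2,\qquad m_j=\lceil e^{s_j}\rceil,\qquad r_j=\lceil e^{4(s_K-s_j)}\rceil.
\]
For $1\leq j\leq K$, block $j$ consists of the variables
\[
\sqrt{1-\ell^{-2}}\,z_j+\ell^{-1}\xi_{j,i},\qquad1\leq i\leq m_j,
\]
each repeated $r_j$ times. Together the blocks have at most $4Ke^{4s_K}\leq4Kn^{2/\ell^2}\leq n$ entries. Fill the remaining places with copies of $z_0$.

The expected maximum of $m$ independent standard normal variables is $\sqrt{2\log m}+O(1)$. Since $K\leq e^{\ell/2}$, concentration and a union bound show that with probability $1-o(1)$,
\[
\max_{0\leq j\leq K}|z_j|\leq2\sqrt\ell,\qquad
\max_{1\leq j\leq K}\Big|\max_i\xi_{j,i}-j\ell^2\Big|\leq3\sqrt\ell.
\]
On this event the largest entry of block $j$ is $M_j=j\ell+z_j+O(\ell^{-1/2})$, uniformly in $j$. In particular $z_0<M_1<\dots<M_K$. An entry that exceeds $M_j$ must then belong to a block $v>j$ and have $\xi_{v,i}>(j-1)\ell^2$.

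Let $B_j$ count the entries with these last two properties, with repetition. For $v>j$ we have $s_v-s_{j-1}\leq2(s_v-s_j)$, so
\[
\E B_j\leq\sum_{v>j}r_vm_ve^{-s_{j-1}}
\leq4r_j\sum_{v>j}e^{-2(s_v-s_j)}\leq4r_jKe^{-\ell^4}.
\]
By Markov's inequality, $B_j<r_j$ for all $j$ with probability at least $1-4K^2e^{-\ell^4}=1-o(1)$. When both events hold, fewer than $r_j$ entries exceed $M_j$, while at least $r_j$ entries equal it. Hence $x_{(r_j)}=M_j$, and (\ref{code}) holds with $t_j=j\ell$.
\end{proof}

Repetition is not available when correlations are small. Instead we give the smaller blocks a slightly larger spread, so that the blocks take turns dominating the tail.

\begin{lemma}\label{extwo}
Let $\ell^{-2}\leq\varepsilon\leq1/2$ and $T=\frac12\sqrt{\log n}$. There is an $\varepsilon$-correlated normal sample of size $n$, made of independent equicorrelated blocks, that satisfies the hypothesis of lemma \ref{anti} with $K=\lfloor\ell^{-2}\sqrt T\rfloor$, $\alpha^2=(1-\ell^{-1})\varepsilon$ and $\delta=o(1)$, uniformly in $\varepsilon$.
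\end{lemma}

\begin{proof}
Let $\eta=\varepsilon/(\ell K)$, and for $1\leq j\leq K$ set
\[
p_j=\frac1{1-\varepsilon}-j\eta,\qquad\alpha_j=\sqrt{1-1/p_j},\qquad t_j=T\sqrt{1+j/K}.
\]
Then $1\leq p_j\leq2$ and $0\leq\varepsilon-\alpha_j^2\leq j\eta\leq\varepsilon/\ell$. Define
\[
b_j=B-\frac{\eta T^2}2\Big(j+\frac{j^2}{2K}\Big),
\]
where $B$ is chosen so that $\sum_je^{b_j}=n$. The $b_j$ differ from each other by at most $T^2/\ell$, so each is $(1-o(1))\log n$. Choose integers $n_j$ with sum $n$ and $|n_j-e^{b_j}|\leq1$. Block $j$ consists of
\[
\alpha_jz_j+p_j^{-1/2}\xi_{j,i},\qquad1\leq i\leq n_j.
\]
This is an $\varepsilon$-correlated normal sample. Direct substitution gives
\begin{equation}
\Big(b_j-\frac{p_jt_j^2}2\Big)-\Big(b_v-\frac{p_vt_j^2}2\Big)
=\frac{\eta T^2}{4K}(v-j)^2\geq\frac{T\ell}4\qquad(v\neq j).\label{margin}
\end{equation}
Let $Q_j(t)=\PP\{p_j^{-1/2}\xi_{j,1}>t\}$, $\mu_j=n_jQ_j(t_j)$ and $r_j=\lceil\mu_j\rceil$. Since $p_jt_j^2/2\leq\frac12\log n$,
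\begin{equation}
\mu_j\geq cT^{-1}\exp(b_j-p_jt_j^2/2)\geq1.\label{mu}
\end{equation}

Condition on $(z_j)_1^K$ and assume that $\max_j|z_j|\leq2\sqrt\ell$, which has probability $1-o(1)$. Fix $j$ and write $y=t_j+\alpha_jz_j$ and $h=T^{-1/2}$. For $t\geq0$ we have $Q_j(t+h)\leq e^{-th}Q_j(t)$. The expected number of entries of block $j$ above $y+h$ is therefore at most $\mu_je^{-\sqrt T}$, and the expected number above $y-h$ is at least $\mu_je^{\sqrt T/2}\geq2r_j$. By (\ref{margin}) and (\ref{mu}), the expected number of entries of all other blocks above $y+h$ is at most
\[
\sum_{v\neq j}n_v\exp\Big(-\frac{p_v(t_j-4\sqrt\ell)^2}2\Big)
\leq CKT\mu_je^{12T\sqrt\ell-T\ell/4}\leq\mu_je^{-\sqrt T}.
\]
Markov's inequality now shows that $x_{(r_j)}>y+h$ with probability at most $2e^{-\sqrt T}$. Chebyshev's inequality, applied to the binomial count of entries of block $j$ above $y-h$, shows that $x_{(r_j)}\leq y-h$ with probability at most $4e^{-\sqrt T/2}$. A union bound over $j\leq K\leq\sqrt T$ gives (\ref{code}).
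\end{proof}

\section{The general case}

From now on we write $x_i=\langle g,u_i\rangle$, where $g$ is a standard Gaussian vector. The lemmas of this section require only that $|u_i|\leq1$. Each $x_{(i)}$ is a $1$-Lipschitz function of $g$, and $|q_i|\leq\sqrt{2\log n}$ by (\ref{max}).

\begin{lemma}\label{check}
Let $f_1\geq\dots\geq f_p$ be $\lambda$-Lipschitz functions of $g$ such that $|\E f_i|\leq\sqrt{2\log n}$ for all $i$. Then
\[
\E\max_i|f_i-\E f_i|\leq\lambda\big(\sqrt\ell+C\ell^{-1/2}\log\ell\big)+\ell^{-1}.
\]
\end{lemma}

\begin{proof}
Partition the range of the means into at most $C\ell\sqrt{\log n}$ intervals of length at most $\ell^{-1}$. If $i'$ and $i''$ are the first and last indices whose means lie in the same interval as $\E f_i$, then
\[
f_{i''}-\E f_{i''}-\ell^{-1}\leq f_i-\E f_i\leq f_{i'}-\E f_{i'}+\ell^{-1}.
\]
Apply (\ref{max}) to the functions $f_{i'}$ and $-f_{i''}$, of which there are at most two per interval.
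\end{proof}

The next lemma supplies the inward growth used in sections 4 and 5. Translations of Gaussian space along the vectors $u_i$ were used in \cite[lemma 2.2]{DEZ} to study the maximum. Here we use them to compare counts.

\begin{lemma}\label{shift}
Let $N(t)=\#\{i:x_i>t\}$. For $0\leq s<t$ and integers $i\geq1$ and $M\geq0$,
\[
\PP\{N(t)\geq i,\ N(s)\leq M\}\leq\frac Mi\exp\Big(-\frac{t^2-s^2}4\Big).
\]
\end{lemma}

\begin{proof}
Let $h=(t-s)/2$ and $r=(t+s)/2$. Fix $j$ with $u_j\neq0$ and put $v=hu_j/|u_j|$. The translation $g\mapsto g-v$ changes each observation by at most $h$. It therefore maps the event $\{x_j>t,\ N(s)\leq M\}$ into $\{x_j>r,\ N(r)\leq M\}$. On the first event, the ratio of the Gaussian densities at $g$ and $g-v$ is
\[
\exp(-\langle g,v\rangle+h^2/2)\leq\exp(-ht+h^2/2)\leq e^{-hr}.
\]
Summing over $j$ gives
\[
\E\big[N(t)1_{\{N(s)\leq M\}}\big]\leq e^{-hr}\,\E\big[N(r)1_{\{N(r)\leq M\}}\big]\leq Me^{-hr},
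\]
and Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of theorem 1]
Part (i) is lemma \ref{check} with $f_i=x_{(i)}$. Part (ii) follows from lemmas \ref{anti} and \ref{exone}. Indeed, in that example $2\log(K/\log K)=\ell-O(\log\ell)$, whose square root is $\sqrt\ell-o(1)$.
\end{proof}

\section{Weakly correlated samples}

Small correlations do not improve the Lipschitz constant of an order statistic, but they do improve that of an average of many. We must show that such averaging costs little. Let $m=\lceil\ell^2\rceil$.

\begin{lemma}\label{gap}
If $\varepsilon_n\to0$, then there is a sequence $\gamma_n\to0$ such that every $\varepsilon_n$-correlated normal sample of size $n$ satisfies $q_i-q_{i+m}\leq\gamma_n$ for $1\leq i\leq n-m$.
\end{lemma}

\begin{proof}
Fix $h>0$ and $A\in\mathbb N$. All $o(1)$ terms below are uniform in the sample and in $i$. Let $Y=x_{(i)}-x_{(i+m)}$. If $Y>4h$, then for some $j\in\mathbb Z$ the event
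\[
E_j=\{x_{(i+m)}<2jh,\ x_{(i)}>2(j+1)h\}
\]
occurs.

On $E_j$ the interval $[2jh,2(j+1)h]$ contains fewer than $m$ observations. Gebelein's inequality \cite{Ge} states that functions of two jointly normal variables are no more correlated, in absolute value, than the variables themselves. So the proportion of observations in this interval has variance at most $n^{-1}+\varepsilon_n$, while its mean is a positive number depending only on $j$ and $h$. Thus $\PP(E_j)=o(1)$ for each of the finitely many $j$ with $-A\leq j<A$.

For $j\geq0$, lemma \ref{shift} gives
\begin{equation}
\PP(E_j)\leq(1+m/i)e^{-(2j+1)h^2}.\label{ej}
\end{equation}
We claim that
\begin{equation}
\PP\Big(\bigcup_{j\geq A}E_j\Big)\leq2\sum_{j\geq A}e^{-(2j+1)h^2}+o(1).\label{tail}
\end{equation}
This is immediate if $i\geq m$. If $i<m$, take $2m$ disjoint groups of $\lfloor n/(2m)\rfloor$ observations. Distinct observations are at $L^2$ distance at least $1$, so by Sudakov's minoration (see \cite{BLM}) the maximum of each group has mean at least $c\sqrt{\log n}$. By concentration and a union bound, $x_{(i+m)}\geq x_{(2m)}\geq\frac c2\sqrt{\log n}$ with probability $1-o(1)$. On this event $E_j$ can occur only if $4jh>c\sqrt{\log n}$, and the sum of (\ref{ej}) over those $j$ is $o(1)$. This proves (\ref{tail}).

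Applying (\ref{tail}) to $(-x_i)_1^n$ deals with $j<-A$. Since $A$ is arbitrary, $p=\PP\{Y>4h\}=o(1)$. Finally $\mathrm{Var}\,Y\leq4$, so the Cauchy--Schwarz inequality gives $\E Y\leq4h+p\,\E Y+2\sqrt p$. Hence $\E Y\leq4h+o(1)$ for every $h>0$.
\end{proof}

\begin{proof}[Proof of theorem 2]
For $1\leq i\leq n-m+1$ let
\[
f_i=\frac1m\big(x_{(i)}+\dots+x_{(i+m-1)}\big).
\]
This is a continuous piecewise linear function of $g$. On each piece its gradient is an average of $m$ of the vectors $u_j$, with distinct indices. It is therefore $\lambda$-Lipschitz with $\lambda^2=\varepsilon_n+m^{-1}$. Put
\[
V=\gamma_n+(x_{(1)}-x_{(m)})+(x_{(n-m+1)}-x_{(n)}),
\]
so that $\E V\leq3\gamma_n$ by lemma \ref{gap}. Given $i$, let $i'=\max\{1,i-m+1\}$ and $i''=\min\{i,n-m+1\}$. We have $x_{(i)}\leq f_{i'}+(x_{(1)}-x_{(m)})$ and $\E f_{i'}\leq q_i+\gamma_n$. Together with the symmetric inequalities, this gives
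\[
f_{i''}-\E f_{i''}-V\leq x_{(i)}-q_i\leq f_{i'}-\E f_{i'}+V.
\]
It follows that $\E|x_{(i)}-q_i|\leq2\lambda+3\gamma_n=o(1)$ and, by lemma \ref{check},
\[
\E\max_i|x_{(i)}-q_i|\leq\lambda\sqrt\ell+o(1)\leq\sqrt{\varepsilon_n\ell}+o(1).
\]
This proves (i).

If $\varepsilon_n<\ell^{-2}$, then (ii) holds for an independent sample as soon as $\delta_n\geq\ell^{-1/2}$. Otherwise it follows from lemmas \ref{anti} and \ref{extwo}, where now $2\log(K/\log K)=\ell/2-O(\log\ell)$.
\end{proof}

\section{Random projections}

Let $X_i=Gu_i$ be as in theorem 3, and keep the notation $q_i$ for the expected order statistics of $(\langle g,u_i\rangle)_1^n$. Lipschitz constants of functions of $G$ refer to the Hilbert--Schmidt norm. Recall that any subset of a ball of radius $r$ in $\R^k$ contains a $\delta$-net of itself with at most $(1+2r/\delta)^k$ points. Define
\[
H=8\sqrt k,\qquad\nu_0=\lceil n/2\rceil,\qquad\nu_j=\#\{i:q_i\geq jH\}\quad(j\geq1).
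\]
By symmetry $q_i=-q_{n+1-i}$, so $\nu_1\leq n/2$ and the sequence $(\nu_j)_0^\infty$ is non-increasing.

\begin{lemma}\label{growth}
For all $j\geq1$ we have $\nu_j\geq e^{7(j+1)k}\nu_{j+1}$.
\end{lemma}

\begin{proof}
We may assume that $\nu_{j+1}\geq1$. Let $s=jH+2$ and $t=(j+1)H-2$. By Chebyshev's inequality, each of the events $x_{(\nu_{j+1})}>t$ and $x_{(\nu_j+1)}\leq s$ has probability at least $3/4$. Lemma \ref{shift} then gives $\nu_j\geq\frac12\nu_{j+1}e^{(t^2-s^2)/4}$, and
\[
(t^2-s^2)/4=(2j+1)H(H-4)/4\geq8(j+1)k.\qedhere
\]
\end{proof}

For $\theta\in S^{k-1}$, let $x_{(i)}(\theta)$ be the $i$th largest of $\langle X_1,\theta\rangle,\dots,\langle X_n,\theta\rangle$. The argument for the next lemma is due to Schechtman \cite{Sc}.

\begin{lemma}\label{sch}
For each $i$ we have $\E\sup_\theta|x_{(i)}(\theta)-q_i|\leq C\sqrt k$.
\end{lemma}

\begin{proof}
Write $x_{(i)}(\theta)=f(G^T\theta)$, where $f$ is $1$-Lipschitz. For unit vectors $\theta$ and $\theta'$, the vectors $z=G^T(\theta+\theta')/2$ and $G^T(\theta-\theta')/2$ are independent. Given $z$, the increment $x_{(i)}(\theta)-x_{(i)}(\theta')$ is distributed as $f(z+rg)-f(z-rg)$ with $r=|\theta-\theta'|/2$. This is an odd, $|\theta-\theta'|$-Lipschitz function of $g$. The process thus has centered subgaussian increments in the Euclidean metric. Dudley's entropy bound (see \cite{BLM}) shows that its expected oscillation is at most $C\int_0^2\sqrt{k\log(1+2/\delta)}\,d\delta\leq C\sqrt k$. At any fixed $\theta$ it has mean $q_i$ and variance at most $1$.
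\end{proof}

\begin{lemma}\label{outer}
For $j\geq1$, let $\rho_j$ be the $(\nu_j+1)$th largest of $|X_1|,\dots,|X_n|$. Then $\E\rho_j\leq jH+C\sqrt k$.
\end{lemma}

\begin{proof}
Take a $(j+1)^{-1}$-net of $S^{k-1}$ with at most $(2j+3)^k$ points. Each of the $\nu_j+1$ longest vectors $X_i$ satisfies $\langle X_i,\theta\rangle\geq j\rho_j/(j+1)$ for some $\theta$ in the net. By lemma \ref{growth}, $\nu_j+1>(2j+3)^k\nu_{j+1}$, so one $\theta$ serves more than $\nu_{j+1}$ of them. Therefore
\[
\rho_j\leq\frac{j+1}j\sup_\theta x_{(\nu_{j+1}+1)}(\theta).
\]
Now use lemma \ref{sch} and the inequality $q_{\nu_{j+1}+1}<(j+1)H$.
\end{proof}

The main step is a complementary bound, which finds $\nu_j$ points near \textit{every} location at distance $jH$ from the origin. Let $D_m(y)$ be the $m$th smallest of $|X_1-y|,\dots,|X_n-y|$. As in \cite{Ch} and \cite{DEZ}, we split the Gaussian data into a large and a small independent part. We then rotate the small part to steer a cluster of points onto the target.

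\begin{lemma}\label{holes}
For $j\geq0$ with $\nu_j\geq1$, let $\beta_j=\sup_{|y|=jH}D_{\nu_j}(y)$. Then $\E\beta_j\leq C\sqrt k$.
\end{lemma}

\begin{proof}
We have $\beta_j\leq jH+D_{\nu_0}(0)$ and $D_{\nu_0}(0)^2\leq2n^{-1}\sum_i|X_i|^2$. Hence $\E\beta_j\leq jH+\sqrt{2k}$, and we may assume that $j$ exceeds a large absolute constant. Set
\[
t=jH,\qquad m=\nu_j,\qquad L=k\sqrt j,\qquad\tau=1/\sqrt j,
\]
and note that $\tau L=k$. Let $\mathcal N$ be a $j^{-1}$-net of $S^{k-1}$ with at most $(2j+1)^k\leq e^L$ points. Write $G=\sqrt{1-\tau}\,G_1+\sqrt\tau\,G_2$, where $G_1$ and $G_2$ are independent standard Gaussian matrices. Then $G'=\sqrt{1-\tau}\,G_2-\sqrt\tau\,G_1$ is standard Gaussian and independent of $G$. We have $X_i=Y_i+Z_i$, where
\begin{equation}
Y_i=\sqrt{1-\tau}\,G_1u_i,\qquad
Z_i=\sqrt\tau\,G_2u_i=\tau X_i+\sqrt{\tau(1-\tau)}\,G'u_i.\label{split}
\end{equation}

\textit{Step 1: many points lie within $C\sqrt L$ of each target.} Let $P_\theta$ be the orthogonal projection onto $\theta^\perp$. Let $\Omega$ be the event that for each $\theta\in\mathcal N$, at least $\nu_{j-1}/4$ indices satisfy
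\begin{equation}
|\langle X_i,\theta\rangle-t|\leq C\sqrt k,\qquad|P_\theta X_i|\leq4\sqrt L,\qquad|G'u_i|\leq4\sqrt L.\label{three}
\end{equation}
We show that $\PP(\Omega)\geq1/2$. Let $I_\theta$ consist of the indices that have ranks $\nu_j+1,\dots,\nu_{j-1}$ in the direction $\theta$, with ties broken by index. There are at least $\nu_{j-1}/2$ of them by lemma \ref{growth}. Since $q_{\nu_j+1}<t$ and $q_{\nu_{j-1}}\geq t-H$, lemma \ref{sch} applied to these two ranks shows that with probability at least $3/4$, the first inequality of (\ref{three}) holds for all $\theta$ and all $i\in I_\theta$.

The set $I_\theta$ is determined by $G^T\theta$, which is independent of $(P_\theta G,G')$. For fixed $i$, each of the other two inequalities fails with probability at most $e^{-4L}$, by concentration. By Markov's inequality, the probability that more than half of $I_\theta$ violates one of them is at most $4e^{-4L}$. Summing over $\mathcal N$ gives at most $4e^{-3L}\leq1/4$, as required.

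It follows that $\PP(\Omega\mid G_1)\geq1/4$ for a set of matrices $G_1$ of probability at least $1/4$. Fix such a $G_1$, and fix $\theta\in\mathcal N$.

\textit{Step 2: a cluster at a fixed location.} Let $\mathcal W$ be a $\sqrt k$-net in the ball of radius $4\sqrt L$ of $\theta^\perp$, with $\#\mathcal W\leq(1+8j^{1/4})^k\leq e^L/4$. Lemma \ref{growth} gives $\nu_{j-1}/4\geq m\,\#\mathcal W$. So on $\Omega$ there is $w\in\mathcal W$ such that at least $m$ indices satisfy both (\ref{three}) and $|X_i-t\theta-w|\leq C\sqrt k$. By (\ref{split}) and the identity $\tau L=k$, these indices satisfy
\begin{equation}
|Z_i-\tau t\theta|\leq C\sqrt k,\qquad|Y_i-(1-\tau)t\theta-w|\leq C\sqrt k.\label{cluster}
\end{equation}
Hence there is a single $w\in\mathcal W$, depending on $G_1$ and $\theta$ but not on $G_2$, for which (\ref{cluster}) holds for at least $m$ indices with conditional probability at least $e^{-L}$.

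\textit{Step 3: rotation.} Choose $U\in O(k)$ that sends $\theta$ to the direction of $\tau t\theta-w$. Since $w\perp\theta$,
\[
|U(\tau t\theta)-(\tau t\theta-w)|=\sqrt{\tau^2t^2+|w|^2}-\tau t\leq\frac{16L}{2\tau t}=\sqrt k.
\]
Thus (\ref{cluster}) implies $|Y_i+UZ_i-t\theta|\leq C\sqrt k$. Given $G_1$, the matrix $UG_2$ has the same law as $G_2$, so $(Y_i+UZ_i)_1^n$ has the same conditional law as $(X_i)_1^n$. We conclude that
\begin{equation}
\PP\{D_m(t\theta)\leq C\sqrt k\mid G_1\}\geq e^{-L}.\label{small}
\end{equation}

\textit{Step 4: concentration.} As a function of $G_2$, the variable $D_m(t\theta)$ is $\sqrt\tau$-Lipschitz. By (\ref{small}) and the lower tail bound, its conditional mean is at most $C\sqrt k+\sqrt{2\tau L}\leq C\sqrt k$. It exceeds this mean by more than $2\sqrt k$ with conditional probability at most $e^{-2L}$. So with conditional probability at least $1-e^{-L}\geq1/2$, we have $D_m(t\theta)\leq C\sqrt k$ for all $\theta\in\mathcal N$.

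The function $D_m$ is $1$-Lipschitz on $\R^k$, and $t\mathcal N$ is an $H$-net of the sphere of radius $t$. Integrating over $G_1$, we obtain $\PP\{\beta_j\leq C\sqrt k\}\geq1/8$. Since $\beta_j$ is a $1$-Lipschitz function of $G$, it follows that $\E\beta_j\leq C\sqrt k+\sqrt{2\log8}$.
\end{proof}

\begin{proof}[Proof of theorem 3]
Let $S_0=\{0\}$, and for $j\geq1$ let $S_j$ be an $H$-net of the sphere of radius $jH$ with at most $(2j+1)^k$ sites. To form $X^*$, place $n-\nu_1\geq\nu_0$ points at the origin. For each $j\geq1$, distribute $\nu_j-\nu_{j+1}$ points over $S_j$ so that each site receives at least $\nu_{j+1}$. Lemma \ref{growth} makes this possible.

Let $J$ be the first index with $\nu_J=0$. Since $q_1\leq\sqrt{2\log n}$, we have $J\leq C\sqrt{\log n}$. Define
\[
\Delta=\max\Big\{\max_{1\leq j\leq J}(\rho_j-jH),\ \max_{0\leq j<J}\beta_j\Big\}.
\]
This is a maximum of $2J$ functions of $G$, each $1$-Lipschitz. By (\ref{max}) and lemmas \ref{outer} and \ref{holes},
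\[
\E\Delta\leq\sqrt{2\log(2J)}+C\sqrt k\leq\sqrt{\log\log n}+C\sqrt k.
\]
Moreover $\Delta$ is unchanged when $X$ is replaced by $UX$ with $U\in O(k)$. To prove (\ref{main}) it is therefore enough to show that $W_\infty(X,X^*)\leq\Delta+3H$.

Join a member of $X$ to a member of $X^*$ when their distance is at most $\Delta+3H$. We check Hall's condition, that any $m$ vertices on one side have at least $m$ neighbors. Suppose first that $1\leq m\leq\nu_0$, and choose $0\leq j<J$ with $\nu_{j+1}<m\leq\nu_j$.

Among any $m$ members of $X$, one has norm at most $\rho_{j+1}\leq(j+1)H+\Delta$. It is within $\Delta+H$ of the ball of radius $jH$. Every point of that ball is within $2H$ of a site of some $S_v$ with $v\leq\max\{j-1,0\}$, and such a site carries at least $\nu_j\geq m$ members of $X^*$.

Among any $m$ members of $X^*$, one has norm $vH$ with $v\leq j$, because only $\nu_{j+1}$ of them lie farther out. At least $\nu_v\geq m$ members of $X$ lie within $\beta_v\leq\Delta$ of it.

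If $m>\nu_0$ vertices had fewer than $m$ neighbors, we could select $n-m+1\leq\nu_0$ non-neighbors on the other side. These would have at most $n-m$ neighbors, contrary to what was just shown. By Hall's theorem there is a perfect matching, which proves (\ref{main}).

For the converse, first let $(u_i)_1^n$ represent the sample of theorem 1(ii). Passing to the first coordinate does not increase $W_\infty$, so $\E W_\infty(X,a)\geq(1-o(1))\sqrt{\log\log n}$, uniformly in $k$ and $a$. Next let all the $u_i$ equal one unit vector. Then by symmetry and convexity,
\[
\E W_\infty(X,a)\geq\E|X_1-a_1|\geq\E|X_1|\geq c\sqrt k.
\]
The better of these two examples gives the stated lower bounds.
\end{proof}

\end{document}
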